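# The complexity of logistic regression for an arbitrary distribution of binary inputs

Claude

*Autonomous unpublished manuscript*

**Keywords:** model complexity, logistic regression, Jeffreys prior, Rényi entropy, additive combinatorics

## Abstract

The complexity of a logistic regression model, defined as the logarithm of its Fisher volume, depends on the distribution of the inputs. Bulso, Marsili and Roudi (2019) studied this dependence for binary inputs and proposed to summarise it by an entropy. We determine it to leading order for every binary design with $n$ parameters and $T\le e^{O(n)}$ observations, with no assumption on frequencies or correlations. We first show that the complexity is governed by a Rényi entropy of the subspaces spanned by the inputs. The error is $O(n\sqrt{\log n\log T})$, which is optimal up to the factor $\sqrt{\log n}$ when $\log T$ is of order $n$. We then obtain a variational formula with error $o(n^2)$. In it, each direction of a "condensed" subspace pays a penalty of BIC type, and the remaining directions pay for the entropy of the inputs modulo that subspace. As a consequence, the Cauchy–Binet bound of Bulso et al. is asymptotically exact for the uniform distribution on any set of configurations. In general it overestimates the total penalty by at most a factor $3/2$ at leading order, and this factor is optimal. For samples from an Ising model with bounded local fields we find the penalty explicitly. It is twice the BIC penalty when repeated inputs are rare.

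## 1 Introduction

Choosing between regression models requires a price for their flexibility. The Bayesian Information Criterion (BIC) charges $\frac n2\log T$ for $n$ parameters and $T$ observations (Schwarz, 1978). Bayesian selection with Jeffreys prior and the Minimum Description Length principle add a further term $C$, the logarithm of the volume of the model in the Fisher metric (Rissanen, 1996; Balasubramanian, 1997; Myung et al., 2000). For a fixed model and input distribution this term is a constant. In high dimension it can be as large as the BIC term.

For logistic regression, $C$ depends on the inputs. Bulso et al. (2019) computed it exactly when only $n$ binary configurations occur, and bounded it in general by a sum over bases. Their simulations in low dimension showed that $C$ decreases as the input distribution becomes more localised. This led them to a heuristic criterion based on the entropy of the inputs. Which functional of the input distribution actually gives $C$ was left open.

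Dowty (2014) had obtained a similar bound for real designs, together with lower bounds. Jacquet et al. (2021) found the minimax regret for categorical features as $T\to\infty$. For unbounded weights, regrets of order $n\log T$ appear in fixed dimension (Drmota et al., 2026) and for worst-case designs (Chardon et al., 2026). These results do not evaluate the volume of a general binary design in high dimension.

A related literature counts separable dichotomies (Cover, 1965). On the full cube, Zuev (1989) found their logarithmic asymptotics from Odlyzko's (1988) theorem that the span of random vertices contains few other vertices. Polynomial threshold functions were counted by Baldi and Vershynin (2019b) and Anthony (2026). For an arbitrary set of $m$ vertices, Baldi and Vershynin (2019a) placed the logarithm of the count between orders $\log^2m$ and $n\log m$. In fixed dimension, Lund (2018) estimated the number of subspaces spanned by any point set. All these counts ignore frequencies, which affect the complexity at leading order.

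Here we treat arbitrary frequencies. Theorem 1 replaces the Fisher volume by a weighted sum over subspaces. Theorem 2 evaluates this sum by an entropy maximisation. Its proof rests on a substitute for Odlyzko's theorem that applies to any design, which we derive from the weak polynomial Freiman–Ruzsa theorem (Gowers et al., 2025).

Section 2 presents the two theorems and Section 3 their consequences for model selection. Section 4 gives the examples that show sharpness. The longer proofs are in the appendices.

## 2 The complexity for arbitrary input frequencies

We consider the model $p(y|x)=e^{y\theta\cdot x}/(2\cosh\theta\cdot x)$, with $y=\pm1$, $\theta\in\mathbb R^n$ and $n\ge2$. The design consists of nonzero *rows* $x_1,\dots,x_T\in\{-1,0,1\}^n$ that span $\mathbb R^n$. This covers both codings of binary inputs, with or without a bias. Rows are distinguished by their index, so a vector may occur many times.

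We write $\langle I\rangle$ for the span of $I$ and $H$ for Shannon entropy, with natural logarithms. Two elementary facts will be used. A subspace of dimension $d$ contains at most $3^d$ vectors of $\{-1,0,1\}^n$, since some $d$ coordinates determine the others. Also, the volume $\operatorname{vol}(I)$ of the parallelepiped of independent integer vectors is at least one, since its square is a positive integer.

Let $F$ be the Fisher information per observation, so that $e^C=\int\sqrt{\det F}\,d\theta$. We work with $V=T^{n/2}e^C$, whose logarithm is the BIC penalty plus $C$. By the Cauchy–Binet formula,

$$V=\int d\theta\,\Big(\sum_B\det(B)^2\prod_{t\in B}\operatorname{sech}^2(\theta\cdot x_t)\Big)^{1/2},\tag{1}$$

where $B$ runs over the sets of rows that form a basis.

A *configuration* is a pair $\pm x$ represented in the design, and $T_x$ is its number of rows. Grouping the terms of (1) by configurations and using the triangle inequality gives the bound of Bulso et al. (2019):

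$$\log V\le U+n\log\pi,\qquad U=\log\sum_{B}\prod_{x\in B}\sqrt{T_x}.\tag{2}$$

Here $B$ runs over bases of configurations.

### 2.1 A worked example: pinned offsets

Suppose that one weight $\theta$ enters $N$ observations, and that the other weights contribute offsets $u_1,\dots,u_N$. The Fisher length in this direction is

$$\int d\theta\,\Big(\sum_{t=1}^N\operatorname{sech}^2(\theta+u_t)\Big)^{1/2}.$$

It equals $\pi\sqrt N$ if the offsets coincide, and tends to $\pi N$ as they move apart. For distinct configurations, (2) always uses the larger value.

A frequent configuration, however, contributes its factor $\sqrt{T_x}$ only where $\theta\cdot x$ is of order one. In that region, inputs that differ by a small multiple of $x$ have similar offsets. Frequent configurations can therefore hide the differences between rare ones. This suggests grouping the terms of (1) by subspaces.

### 2.2 A sum over subspaces

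A *flat* is a subspace spanned by rows. Let $b(G)$ be the number of sets of rows that form a basis of the flat $G$, with $b(\{0\})=1$, and put

$$S=\sum_{G}\sqrt{b(G)}.$$

The probability that $k$ rows drawn with replacement span a given flat of dimension $k$ is $P_k(G)=k!\,b(G)/T^k$. Up to normalisation, $S$ is thus made of the sums $\sum_G\sqrt{P_k(G)}$ that define a Rényi entropy of order $1/2$ for the span.

**Theorem 1.** *For every design,*

$$-n\log(21n)\;\le\;\log V-\log S\;\le\;n\sqrt{2\log n\,\log T}+\log T+n\log(4n).$$

Within this error, the complexity depends only on the frequencies and on which sets of inputs are linearly dependent. This is false for real inputs. With one parameter, $T$ nonzero inputs can give $V=\pi\sqrt T$ or a value arbitrarily close to $\pi T$ (Dowty, 2014), and direct sums extend the example to any $n$.

We need one geometric lemma.

**Lemma 1.** *Let a finite family of nonzero real vectors $z$ span $\mathbb R^j$. The integral of $\big(\det\sum_z\operatorname{sech}^2(\psi\cdot z)zz^\top\big)^{1/2}$ over $\{\psi:|\psi\cdot z|>2\text{ for all }z\}$ is at least $e^{-2j}$.*

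*Proof.* Change the signs of the vectors so that the pointed cone $R_1=\{\psi:\psi\cdot z\ge0\text{ for all }z\}$ has nonempty interior. Choose faces $R_1\supset\dots\supset R_{j+1}=\{0\}$ of consecutive dimensions, and a point $v_i$ in the relative interior of $R_i$ for $i\le j$. These points form a basis.

Let $E_i$ consist of the vectors orthogonal to $R_{i+1}$ but not to $R_i$. These sets are nonempty and partition the family. Put $u_i(\psi)=\min_{z\in E_i}\psi\cdot z$. For $z\in E_i$ we have $z\cdot v_i>0$, and $z\cdot v_l=0$ for $l>i$. Writing $\psi=\sum_l s_lv_l$, we see that $u_i$ depends only on $s_1,\dots,s_i$ and is an increasing bijection of $\mathbb R$ as a function of $s_i$.

Hence $u$ is a piecewise linear bijection of $\mathbb R^j$. On each piece its Jacobian is the determinant of $j$ vectors of the family. Keeping only that term in the Cauchy–Binet formula and changing variables gives the lower bound $(\int_2^\infty\operatorname{sech}u\,du)^j\ge e^{-2j}$. ∎

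*Proof of Theorem 1.* Given a flat $G$, write $\theta=\phi+\psi$ with $\phi\in G$ and $\psi\in G^\perp$. If $I$ is a basis of $G$ and $J$ completes it to a basis of $\mathbb R^n$, then

$$|\det(I\cup J)|=\operatorname{vol}(I)\,|\det\bar J|,\tag{3}$$

where $\bar J$ is the projection of $J$ on $G^\perp$.

*Lower bound.* Let $D_G$ be the set on which $|\phi|\le n^{-1/2}$ and $|\psi\cdot x_t|>2$ for every row outside $G$. On $D_G$, the rows with $|\theta\cdot x_t|\le1$ are exactly those in $G$. These sets are therefore disjoint.

On $D_G$ keep only the bases of the form (3). We have $\operatorname{vol}(I)\ge1$ and $\operatorname{sech}(\theta\cdot x_t)\ge e^{-1}\operatorname{sech}(\psi\cdot x_t)$. The integrand of (1) is then at least $e^{-n}\sqrt{b(G)}$ times that of Lemma 1 for the projections of the rows outside $G$. The ball in which $\phi$ varies has volume at least $n^{-n}$. Summing over $G$ gives $V\ge(e^3n)^{-n}S$.

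*Upper bound.* Fix $1\le j\le n$ and put $\eta=n^{-n/(2j)}$. Starting from a basis $B$, repeatedly delete a vector at distance less than $\eta$ from the span of the others, as long as one exists. Each deletion multiplies the volume by more than $1/\eta$. The volume starts at least at one and never exceeds $n^{n/2}$, so there are fewer than $j$ deletions.

Delete further vectors until a set $I$ of size $k=n-j$ remains. Distances can only increase, so the basis of $G=\langle I\rangle$ dual to $I$ has norms at most $1/\eta$. Consequently

$$\sum_{t\in I}|\theta\cdot x_t|\ge\eta|\phi|,\qquad\prod_{t\in I}\operatorname{sech}(\theta\cdot x_t)\le2^ke^{-\eta|\phi|}.$$

Fix one such $I$ for each $B$, and group the terms of (1) by $G$ and $J=B\setminus I$. By (3), the square root of the sum over one group is at most

$$(2\sqrt n)^k\sqrt{b(G)}\;e^{-\eta|\phi|}\;|\det\bar J|\prod_{t\in J}\operatorname{sech}(\theta\cdot x_t).$$

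The last two factors integrate over $\psi$ to $\pi^j$, and $\int_Ge^{-\eta|\phi|}d\phi\le(2\sqrt n/\eta)^k$. There are at most $T^j$ sets $J$, so $V\le(4n/\eta)^nT^jS$. Take $j=\lceil n\sqrt{\log n/(2\log T)}\rceil$, which is at most $n$ because $T\ge n$. ∎

### 2.3 The entropy formula

From now on $n$ is large and $T\le e^{\tau n}$ for a fixed $\tau$, on which implied constants may depend. Put

$$\delta=(\log n)^{-1/5}.$$

Given a flat $K$, we put two rows outside $K$ in the same *class* if they are parallel modulo $K$. Let $T(c)$ be the number of rows in the class $c$. Weights $a(c)$ are *admissible for $K$* if

$$0\le a(c)\le e^{-\delta n},\qquad\sum_{c\subset W}a(c)\le\dim W-\dim K\quad\text{for every subspace }W\supseteq K.\tag{4}$$

The first condition says that the weights are diffuse. The second says that no subspace receives more weight than its dimension modulo $K$.

**Theorem 2.** *For every design with $T\le e^{\tau n}$,*

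$$\frac n2\log T+C=\max_{K,\,a}\left[\frac12\log b(K)+\sum_ca(c)\log\frac{\sqrt{T(c)}}{a(c)}\right]+O(\delta n^2),\tag{5}$$

*where $K$ runs over the flats and $a$ over the weights admissible for $K$.*

We call a maximising $K$ the condensed subspace. Its contribution is at most $\frac12\log T$ per dimension, as in BIC. To read the other term, write $a=k\mu$ with $\mu$ a probability distribution, and let $\nu_K(c)=T(c)/T$. The term becomes

$$\frac k2\big[\log T+H(\mu)-D(\mu\|\nu_K)\big]-k\log k,$$

where $D$ is relative entropy. Without the constraints (4), the maximum of $H(\mu)-D(\mu\|\nu_K)$ is $H_{1/2}(\nu_K)=2\log\sum_c\sqrt{\nu_K(c)}$. This is the Rényi entropy of the inputs modulo $K$.

By Theorem 1, it suffices to prove (5) with $\log S$ on the left.

*Proof of the upper bound.* Draw a linearly independent set of rows $I$, with span $G$, from the law $P(I)=b(G)^{-1/2}/S$. Then $P(G)=b(G)^{1/2}/S$, so $P(I)P(G)=S^{-2}$.

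Let $\mathcal E_K$ be the event that $I\cap K$ spans $K$, and choose the flat $K$ that maximises $P(\mathcal E_K)e^{\delta n\dim K}$. Comparison with $\{0\}$ gives $P(\mathcal E_K)\ge e^{-\delta n^2}$. Let $Q=P(\cdot\,|\mathcal E_K)$, and let $a(c)$ be the $Q$-probability that $I$ meets $c$.

If $\mathcal E_K$ holds and $I$ meets $c$, then $\mathcal E_{K+\langle c\rangle}$ holds. Maximality therefore gives $a(c)\le e^{-\delta n}$. Under $Q$ the set $I\setminus K$ is independent modulo $K$, which gives the second condition in (4).

Let $\mathcal C$ be the set of classes met by $I$. Under $Q$ it determines $G$, and

$$H(G)\le H(\mathcal C)\le\sum_ca(c)\log\frac1{a(c)}+n,$$

$$H(I)\le\log b(K)+H(\mathcal C)+\sum_ca(c)\log T(c).$$

The first line uses subadditivity of entropy and $\sum_ca(c)\le n$. Finally $P\ge e^{-\delta n^2}Q$, so

$$2\log S=-\mathbb E_Q\log\big(P(I)P(G)\big)\le H(I)+H(G)+2\delta n^2.$$

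Substituting the two entropy bounds proves the claim. ∎

For the lower bound we must choose many rows whose span still remembers their classes. We do this by keeping the number of short integer vectors in the span under control. For $A\subseteq\mathbb R^n$ define

$$\rho(A)=\sum_{z\in A\cap\mathbb Z^n}e^{-|z|^2/\log n}.$$

Call a row $x\notin G$ *bad* for the flat $G$ if $\rho(G+\mathbb Rx)>(1+1/n)\rho(G)$.

**Lemma 2.** *There is $\gamma=O(\log\log n/\log n)$, independent of the design, with the following property. For every flat $G$, the bad rows are covered by at most $e^{\gamma n}$ subspaces, each containing $G$ and of dimension at most $\dim G+\gamma n$.*

Appendix A proves this lemma. Appendix B deduces the lower bound in Theorem 2.

## 3 Model selection

### 3.1 Accuracy of the Cauchy–Binet bound

Draw a basis of configurations with probability proportional to its term in (2). Let $p_x$ be the probability that it contains $x$.

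**Corollary 1.** *For every design with $T\le e^{\tau n}$ the following hold.*

*(a)* $\displaystyle\log V\ge U-\frac12\sum_{x:\,p_x>e^{-\delta n}}p_x\log T_x-O(\delta n^2)$.

*(b) If the counts $T_x$ are within a factor $e^{\delta n}$ of each other, then $\log V=U+O(\delta n^2)$.*

*(c) In all cases, $\frac23U-O(\delta n^2)\le\log V\le U+n\log\pi$.*

Part (a) shows that the bound can fail at leading order only through heavily repeated configurations that the random basis uses often. Part (b) covers the uniform distribution on any set of configurations, the family that Bulso et al. explored numerically. Section 4.1 shows that the constant in (c) is optimal.

*Proof.* The entropy of the random basis is $U-\frac12\sum_xp_x\log T_x$. By subadditivity,

$$U\le\sum_xp_x\log(\sqrt{T_x}/p_x)+n.$$

Apply (5) with $K=\{0\}$, taking $a(x)=p_x$ if $p_x\le e^{-\delta n}$ and $a(x)=0$ otherwise. The omitted terms $p_x\log(1/p_x)$ sum to at most $\delta n^2$. This proves (a).

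Both $V$ and $e^U$ are increasing in the counts and homogeneous of degree $n/2$. For (b) we may therefore replace all counts by one and apply (a).

For (c), let $b_0$ be the number of bases of configurations. Cauchy–Schwarz gives $U\le\frac12\log b_0+\frac12\log b(\mathbb R^n)$. By monotonicity and (b), $\log b_0\le\log V+O(\delta n^2)$. By Theorem 1, $\frac12\log b(\mathbb R^n)\le\log V+O(n\log n)$. Hence $U\le\frac32\log V+O(\delta n^2)$. ∎

### 3.2 Ising inputs

Let $q$ be a distribution on $\{-1,1\}^n$ such that flipping one coordinate changes $\log q$ by at most a fixed $\kappa$. This includes every Ising model with $2\beta(\sum_j|J_{ij}|+|h_i|)\le\kappa$ for all $i$. No high-temperature condition is imposed.

**Corollary 2.** *Draw $T$ independent rows from $q$, where $n^3\le T\le e^{\tau n}$. With probability tending to one,*

$$\frac n2\log T+C=n\log\sum_x\min\big\{Tq(x),\sqrt{Tq(x)}\big\}+O(\delta n^2).\tag{6}$$

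*The implied constant depends on $\kappa$ and $\tau$.*

The proof is in Appendix C. If $Tq(x)\le1$ on a set of probability bounded away from zero, the right side of (6) is $n\log T+O(\delta n^2)$. For exponentially large samples this is twice the BIC penalty. By comparison, the heuristic penalty of Bulso et al. never exceeds $\frac n2\log(eT/n)$.

If instead $Tq(x)\ge1$ for every $x$, then

$$C=\frac n2H_{1/2}(q)+O(\delta n^2).$$

For an Ising model with partition function $Z$, we have $H_{1/2}(q)=2\log Z(\beta/2)-\log Z(\beta)$. This is nonincreasing in $\beta\ge0$ by convexity of $\log Z$. Their observation that localisation lowers the complexity therefore holds at leading order. For uniform inputs we get $C\sim\frac12n^2\log2$, so their numerical fit $e^C\approx\pi^n/n$ does not extend to large $n$.

## 4 Designs with a few frequent inputs

Let $h=kd$ and $n=h+g$. Divide the first $h$ coordinates into $k$ blocks of size $d$. In each block take the basis consisting of $e_l$ for $l\le\min(3,d)$ and $e_l+e_{l-1}+e_{l-3}$ for $4\le l\le d$. Repeat each of these *frequent* vectors $2^g$ times. Let $v_i$ be the last unit vector of block $i$, and add once each *rare* row

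$$e_{h+j}+\sum_{i=1}^k\sigma_iv_i,\qquad 1\le j\le g,\quad\sigma\in\{0,1\}^k.$$

All entries are zero or one. The bases made of all frequent vectors and one rare row for each $j$ have determinant $\pm1$, and they show that

$$U/\log2\ge\tfrac12gh+gk.\tag{7}$$

To bound $S$, consider the flats that contain exactly $k-s$ whole blocks. Modulo these blocks, the rare rows take $g2^s$ values and span at most $g+s$ dimensions. There are therefore at most $2^h(2g2^s)^{g+s}$ such flats.

A basis of such a flat has at most $h-s$ frequent rows and at most $g+k$ rare ones. The sum of $b(G)$ over these flats is thus at most $2^{h+g(h-s)}(2g2^k)^{g+k}$. Applying Cauchy–Schwarz and summing over $s$ gives

$$\log_2S\le\tfrac12g(h+k)+k^2+O(n\log n).\tag{8}$$

### 4.1 The constant 2/3

Take $d=1$ and $k=\lfloor\varepsilon n\rfloor$. By (8) and Theorem 1, $\log_2V\le gk+k^2+o(n^2)$. By (7), $U/\log2\ge\frac32gk$. Hence

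$$\frac{\log V}{U}\le\frac{2}{3(1-\varepsilon)}+o(1),$$

with $U$ of order $n^2$. Since $\varepsilon>0$ is arbitrary, the constant in Corollary 1(c) cannot be improved.

### 4.2 The error in Theorem 1

Take $d=6k+6$ and $g=h$, so that $k$ has order $\sqrt n$ and $\log T$ has order $n$. Replace the first $h$ coordinates of $\theta$ by its inner products $z$ with the frequent vectors. This change of variables has determinant one.

Within a block, the coefficients of $z_3$ in $\theta_1,\theta_2,\dots$ begin with $0,0,1$ and obey $c_l=-c_{l-1}-c_{l-3}$. Their signs alternate, and their moduli at least double every three steps. So $\theta\cdot v_i$ has a coefficient of modulus at least $2\cdot4^k$.

Let $z$ be uniform on $[-1,1]^h$. Any two of the $2^k$ offsets $\sum_i\sigma_i\theta\cdot v_i$ are within distance one with probability at most $4^{-k}/2$. There are at most $3^k$ distinct differences, so with probability at least $1/2$ all offsets are more than one apart.

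Keep in (1) only these values of $z$ and the bases used for (7). Each integral over $\theta_{h+j}$ is then at least $2^k\operatorname{sech}(1/2)$. It follows that $\log_2V\ge\frac12gh+gk-O(n)$, and (8) gives

$$\log_2V-\log_2S\ge\tfrac12gk-O(n\log n).$$

The right side has order $n\sqrt{\log T}$. In this regime, the upper bound of Theorem 1 can be improved by at most a factor of order $\sqrt{\log n}$.

## 5 Conclusions

Equation (5) gives the complexity, up to $o(n^2)$, of every binary logistic design of at most exponential size. It supports the proposal that an entropy of the inputs controls the penalty, with three modifications. The entropy is the Rényi entropy of order $1/2$. It is subject to the dimension constraints (4). It is also computed modulo a condensed subspace, because frequent inputs can hide the differences between rare ones.

The results are asymptotic and concern the Fisher volume itself. We do not claim that the Laplace expansion of the evidence is accurate throughout this range. The relative error $\delta$ decays very slowly, and we do not know its true order. Theorem 1 is informative on the BIC scale only when $\log T\gg\log n$. In particular, nothing here bears on the performance of the criterion of Bulso et al. at the sample sizes they tested. A formula for arbitrary designs of polynomial size remains open.

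## Appendix A: Proof of Lemma 2

We use two published results.

**Gaussian inequality** (Regev and Stephens-Davidowitz, 2017). *For a lattice $\Lambda$ and $s>0$, let*

$$f(z)=\frac{\sum_{u\in\Lambda}e^{-|u+z|^2/s}}{\sum_{u\in\Lambda}e^{-|u|^2/s}}.$$

*Then $f(z)^2f(z')^2\le f(z+z')f(z-z')$ for all $z,z'$.*

The lattice need not have full rank, because the components orthogonal to it cancel by the parallelogram law.

**Weak polynomial Freiman–Ruzsa theorem** (Gowers et al., 2025, Theorem 1.3). *There is an absolute constant $c_0$ with the following property. If a finite nonempty $Y\subset\mathbb Z^D$ satisfies $|Y+Y|\le\lambda|Y|$, then at least $\lambda^{-c_0}|Y|$ of its elements lie in an affine subspace of dimension at most $c_0\log\lambda$.*

We will find a set of small doubling among iterated sumsets, a device familiar from inverse Littlewood–Offord theory (see Nguyen and Vu, 2011).

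**The projected lattice.** Write $\bar z$ for the projection of $z$ on $G^\perp$. The projection $\Gamma$ of $\mathbb Z^n$ is a lattice, because $G$ is spanned by integer vectors. Take $\Lambda=G\cap\mathbb Z^n$ and $s=\log n$. For $z\in\mathbb Z^n$, the value $f(z)=\rho(G+z)/\rho(G)$ depends only on $\bar z$. We also regard $f$ as an even function on $\Gamma$.

Pairing $u$ with $-u$ gives the first of the standard inequalities

$$e^{-|z|^2/\log n}\le f(z)\le e^{-|\bar z|^2/\log n}.\tag{9}$$

The second follows from Poisson summation, which shows that a shift within $G$ cannot increase the Gaussian mass of $\Lambda$. In particular $f\le1$, so the Gaussian inequality gives

$$f(y+y')\ge f(y)^2f(y')^2.\tag{10}$$

Since $\rho(G)\ge1$, we also have

$$\sum_{y\in\Gamma}f(y)\le\rho(\mathbb R^n)\le\big(1+\sqrt{\pi\log n}\big)^n.\tag{11}$$

**Very short vectors.** Suppose that $d$ independent vectors of $\Gamma$ have norm less than $e^{-\sqrt n}$. Lift them to $\mathbb Z^n$ and add a basis of $G$ made of rows. The resulting volume lies between $1$ and $n^{n/2}e^{-d\sqrt n}$, so $d\le\sqrt n\log n$. Let $W_0$ be the preimage of the span of all these short vectors. It is the first subspace of our cover.

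**The other bad rows.** Let $x\notin W_0$ be bad, and let $y$ generate $\Gamma\cap\mathbb R\bar x$. Then $|y|\ge e^{-\sqrt n}$, and

$$\frac{\rho(G+\mathbb Rx)}{\rho(G)}=1+2\sum_{m\ge1}f(my)>1+\frac1n.$$

By (9), the terms with $m>e^{2\sqrt n}$ sum to less than $1/(4n)$ for large $n$. Some remaining term is therefore at least $e^{-3\sqrt n}$. Thus $\bar x$ is parallel to a nonzero element of

$$Y_0=\{y\in\Gamma:f(y)\ge e^{-3\sqrt n}\}.$$

It remains to cover $Y_0$ by few subspaces of small dimension.

**Sumsets.** Put $Y_{i+1}=Y_i+Y_i$ and $r=\lfloor\frac14\log_2n\rfloor$. These sets increase, since $0\in Y_0$. By (10), $f\ge e^{-3\cdot4^r\sqrt n}\ge e^{-3n}$ on $Y_r$. By (11), $\log|Y_r|=O(n\log\log n)$. Hence some $i<r$ satisfies

$$|Y_i+Y_i|\le\lambda|Y_i|,\qquad\log\lambda=O(n\log\log n/\log n).$$

The Freiman–Ruzsa theorem gives $Y'\subseteq Y_i$ with $|Y'|\ge\lambda^{-c_0}|Y_i|$, lying in a translate of a subspace $L$ of dimension at most $c_0\log\lambda$. If $Y_i$ meets $N$ translates of $L$, then

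$$N|Y'|\le|Y_i+Y'|\le\lambda|Y_i|,$$

so $N\le\lambda^{c_0+1}$. Each of these translates spans at most $\dim L+1$ dimensions. The preimages of their spans, together with $W_0$, form the required cover. ∎

## Appendix B: Proof of the lower bound in Theorem 2

For any random linearly independent set of rows $I$ with span $G$, Jensen's inequality gives $\log S\ge H(G)+\frac12\mathbb E\log b(G)$. Since $H(I)\le H(G)+\mathbb E\log b(G)$,

$$\log S\ge\tfrac12H(G)+\tfrac12H(I).\tag{12}$$

Fix $K$ and admissible weights $a$, and let $\Phi$ be the sum over $c$ in (5). We construct an $I$ for which the right side of (12) is at least $\frac12\log b(K)+\Phi-O(\delta n^2)$.

**Step 1: well spread pieces.** There are at most $3^n$ classes, so discarding those with $a(c)<e^{-2n}$ changes $\Phi$ by $o(1)$. For a row $t$ in a remaining class $c$, put

$$\mu(t)=\frac{a(c)}{T(c)},\qquad v(t)=\log\frac{\sqrt{T(c)}}{a(c)}.$$

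Then $\Phi=\sum_t\mu(t)v(t)+o(1)$, the total mass of $\mu$ is at most $n$, and $0\le v(t)\le O(n)$.

Divide the rows into levels according to $\lfloor v(t)\rfloor$. As long as a level has remaining mass at least $n^{-2}$, remove from it a subset $A$ that maximises $\mu(A)e^{-\delta\dim\langle A\rangle/2}$. We call $A$ a *piece*. This extraction, like the choice of $K$ in Section 2.3, adapts the spreadness argument for set systems (Alweiss et al., 2021).

Maximality gives $\mu(A)\ge n^{-2}e^{-\delta n/2}$. It also gives, for every subspace $W$,

$$\mu(A\cap W)\le\mu(A)\exp\Big(-\frac\delta2\dim\frac{\langle A\rangle+W}{W}\Big).\tag{13}$$

By (4), a piece meets at least $n^{-2}e^{\delta n/2}$ classes, so it contains that many distinct vectors. Hence $\dim\langle A\rangle\ge\delta n/3$.

List the pieces as $A_1,A_2,\dots$, with levels $v_1\ge v_2\ge\dots\ge0$. Put

$$M_l=\langle A_l\rangle,\qquad K_l=K+M_1+\dots+M_l,\qquad r_l=\dim K_l-\dim K_{l-1},$$

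with $K_0=K$. Condition (4) gives $\sum_{i\le l}\mu(A_i)\le\sum_{i\le l}r_i$. The rows not assigned to a piece have mass $O(1/n)$. Summation by parts therefore yields

$$\sum_lr_lv_l\ge\sum_l\mu(A_l)v_l\ge\Phi-O(n).\tag{14}$$

Discard the pieces with $r_l=0$. At most $n$ pieces remain.

**Step 2: thinning $K$.** We claim that every basis $B$ of $K$ made of rows has a subset $I_0$ with $|B\setminus I_0|\le2\delta n$ whose span $G_0$ satisfies

$$d_l:=\dim\frac{M_l+G_0}{G_0}\ge\frac{\delta^2n}{6}\quad\text{for all }l.\tag{15}$$

Extend $B$ to a basis of $\mathbb R^n$. For each $l$, choose $\dim M_l$ of its coordinate functionals that are independent on $M_l$. Those not indexed by $I_0$ vanish on $G_0$, so their number is a lower bound for $d_l$.

Now delete each element of $B$ independently with probability $\delta$. This number then dominates a binomial variable of mean $\delta\dim M_l\ge\delta^2n/3$. Chernoff's inequality and a union bound give both (15) and $|B\setminus I_0|\le2\delta n$ with positive probability, proving the claim.

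Choose one $I_0$ for each $B$. Each set arises from at most $(T+1)^{2\delta n}$ bases. Drawing $I_0$ uniformly from the sets obtained gives

$$H(I_0)\ge\log b(K)-O(\delta n^2).\tag{16}$$

Note also that $d_l\ge r_l$, because $G_0\subseteq K_{l-1}$.

**Step 3: drawing the other rows.** Visit the pieces in reverse order, and draw $\lceil(1-\delta)r_l\rceil$ rows from $A_l$. Let $G$ denote the span of $I_0$ and all rows drawn so far. Each row is drawn from $\mu$, conditioned on the set $A'\subseteq A_l$ of rows that

1. lie outside the span of $K_{l-1}$ and the rows already drawn from $A_l$, and
2. are not bad for $G$.

The first condition keeps all the chosen rows linearly independent. We check that $A'$ is large.

Suppose that $i<(1-\delta)r_l$ rows have been drawn from $A_l$. The subspace in the first condition does not contain $M_l$. By (13), it holds at most a fraction $e^{-\delta/2}$ of the mass of $A_l$.

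The rows drawn from pieces of larger index are independent modulo $K_l$. Hence $G\cap K_l$ is spanned by $G_0$ and the $i$ rows from $A_l$. It follows that

$$\dim\frac{M_l+G}{G}=d_l-i\ge\delta d_l\ge\frac{\delta^3n}{6}.$$

By Lemma 2 and (13), the bad rows hold a fraction of the mass of $A_l$ that is at most

$$\exp\Big(\gamma n-\frac\delta2\Big(\frac{\delta^3}{6}-\gamma\Big)n\Big)\le e^{-\delta^4n/20},$$

because $\gamma=o(\delta^4)$. For large $n$ we conclude that

$$\mu(A')\ge\frac\delta4\,\mu(A_l)\ge e^{-\delta n}.$$

**Step 4: entropy.** Let $\mathbf t$ be the sequence of rows drawn, and $\mathbf c$ the sequence of their classes. Given $I_0$ and the earlier rows, a row $t$ has probability at most $e^{\delta n}\mu(t)$, and a class $c$ has probability at most $e^{\delta n}a(c)$.

We have $-\log\mu(t)-\log a(c)=2v(t)$ for $t\in c$. For a draw from $A_l$, the conditional entropies of the row and of its class therefore sum to at least $2v_l-2\delta n$. Conditioning a class on the earlier classes instead of the earlier rows can only increase its entropy. The chain rule and (14) give

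$$H(\mathbf t\,|\,I_0)+H(\mathbf c\,|\,I_0)\ge2\Phi-O(\delta n^2).\tag{17}$$

Let $I$ consist of $I_0$ and the rows drawn, and let $G=\langle I\rangle$. The set $I$ determines $I_0=I\cap K$, and it determines $\mathbf t$ up to order. Thus

$$H(I)\ge H(I_0)+H(\mathbf t\,|\,I_0)-\log n!.\tag{18}$$

No bad row was used, so $\rho(G)\le e\,\rho(G_0)$. By (9), each translate of $G_0$ that contains a row has Gaussian mass at least $e^{-n/\log n}\rho(G_0)$. The rows in $G$ therefore lie in at most $e^{1+n/\log n}$ translates of $G_0$. Since $G_0\subseteq K$, they meet at most that many classes. Consequently $H(\mathbf c\,|\,G,I_0)\le n+n^2/\log n$, and

$$H(G)\ge H(G\,|\,I_0)\ge H(\mathbf c\,|\,I_0)-n-n^2/\log n.\tag{19}$$

Inserting (16)–(19) into (12) gives $\log S\ge\frac12\log b(K)+\Phi-O(\delta n^2)$. ∎

## Appendix C: Proof of Corollary 2

Put $w(x)=\min\{Tq(x),\sqrt{Tq(x)}\}$, $\Omega=\sum_xw(x)$ and $p=1/(1+e^{-\kappa})$. A flip changes $\log w$ by at most $\kappa$. Under either $q$ or $w/\Omega$, every conditional probability of a single coordinate is therefore at most $p$.

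In a subspace $L$, some $n-\dim L$ coordinates are determined by the others. As in Odlyzko (1988), it follows that

$$q(L)\le p^{\,n-\dim L},\qquad w(L)\le p^{\,n-\dim L}\,\Omega.\tag{20}$$

The cube spans at most $2^{n^2}$ nonzero subspaces. The design thus fails to have full rank with probability at most $2^{n^2}p^T\to0$.

If $T<e^{4\delta n}$, then (6) follows from $1\le V\le(\pi T)^n$ and $1\le\Omega\le T$. Assume from now on that $T\ge e^{4\delta n}$. Since $q(x)\le p^n$, for large $n$ we have

$$\Omega\ge\min\{T,\sqrt{Tp^{-n}}\}\ge e^{2\delta n}\sqrt T.\tag{21}$$

Let $N_x$ be the number of rows equal to $x$, and put $\hat w(x)=\sqrt{N_x}$. Jensen's inequality and $\sqrt{N_x}\le N_x$ give $\mathbb E\hat w(x)\le w(x)$. Hölder's inequality gives

$$\mathbb E\hat w(x)\ge\frac{(\mathbb EN_x)^{3/2}}{(\mathbb EN_x^2)^{1/2}}\ge\frac{w(x)}{\sqrt2}.$$

Changing one row changes $\hat w(L)$ by at most one. By the bounded differences inequality, $|\hat w(L)-\mathbb E\hat w(L)|\le n\sqrt T$ for all $L$ at once, except with probability at most $2^{n^2+1}e^{-2n^2}$. On this event, (20) and (21) show that $\hat\Omega=\sum_x\hat w(x)$ lies in $[\Omega/2,2\Omega]$ and that

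$$\hat w(L)/\hat\Omega\le2p^{\,n-\dim L}+2ne^{-2\delta n}.\tag{22}$$

Take $K=\{0\}$, and give the class $c=\pm x$ the weight

$$a(c)=(1-\delta)n\,\frac{\hat w(x)+\hat w(-x)}{\hat\Omega}.$$

Applied to lines, (22) gives $a(c)\le e^{-\delta n}$. The dimension constraint in (4) is automatic when $\dim L\ge(1-\delta)n$. For smaller nonzero subspaces, (22) shows that the total weight is less than one. The weights are therefore admissible.

Since $\sqrt{T(c)}\ge\frac12(\hat w(x)+\hat w(-x))$, Theorem 2 gives

$$\log V\ge(1-\delta)n\log\frac{\hat\Omega}{2n}-O(\delta n^2).$$

In the other direction, (2) gives $\log V\le n\log(\pi\hat\Omega)$. Together these prove (6). ∎
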